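\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Ups}{\Upsilon}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{A Short Proof of the Corrected Replica Formula for the Linear Model with Markov or Hidden Markov Signal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong used the replica method to derive a single-letter formula for the free energy and mutual information of the random linear model with a Markov or hidden Markov source. We show that this formula is false as stated. Even for the Bayes-optimal estimator, it fails for every aperiodic Markov source that is not i.i.d. The Bayes-optimal formula becomes true when its single-letter term is replaced by the information rate of the source over an AWGN channel. We prove the corrected formula without replica assumptions, for Markov, hidden Markov and all stationary ergodic sources, with random scale factors and non-Gaussian measurement matrices. The proof minimizes a classical interpolation over its trial parameter at each time. Minimality forces the required concentration, and the upper and lower bounds follow together. We give no replacement formula for mismatched estimators.
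\end{abstract}

\section{Introduction}
A signal $X\in\mathbb R^n$ is observed through $m$ noisy linear measurements $Y=\Phi X+W$, where $\Phi$ is random and $n/m\to\beta$. We study the limits of the free energy and of $\frac1nI(X;Y|\Phi)$ when $X$ has memory. The main result of Truong \cite[Claim 1]{Truong} expresses both through a scalar Gaussian channel whose receiver knows the previous source symbol. That statement cannot be proved, because it is false: Section \ref{sec:gm} refutes it in a few lines. This paper proves the statement that should take its place.

\subsection{Related Work}
For i.i.d. sources, the formula was predicted by Tanaka \cite{Tanaka} and by Guo and Verd\'u \cite{GV}. Korada and Macris \cite{KM} proved one inequality for binary inputs. Barbier, Dia, Macris and Krzakala \cite{BDMK} obtained equality from spatial coupling and state evolution. Reeves and Pfister \cite{RP} obtained it from a conditional central limit theorem. Both proofs restrict the structure of the fixed points.

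The simplest proof known to us is the adaptive interpolation of Barbier and Macris \cite{BM}, as streamlined in \cite{GLM,BMMK}. It adds a small perturbation and proves overlap concentration on average over it. It then chooses the interpolation path by a differential equation, and bounds the Jacobian of the flow so that the average can be used. This is done once for each inequality. Mourrat's Hamilton--Jacobi method \cite{M1} is an alternative. Chen and Xia \cite{CX} applied it to multi-layer models, whose inner layers have non-product laws, through a uniqueness theory for weak solutions. A recent interpolation argument for spin glasses and related inference models appears in \cite{IAYN}.

Non-rigorous treatments of dependent signals include \cite{TK,Reeves}. The shape of our formula is what that literature suggests, and we claim no credit for it. We know of no earlier proof for Markov or general ergodic sources.

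\subsection{Main Contributions}
\begin{itemize}
\item We prove the corrected formula, including self-averaging of the free energy (Theorem \ref{thm:main}). For finite alphabets we also obtain the MMSE, weighted by the scale factors (Theorem \ref{thm:mmse}).
\item We show that Claims 1 and 3 of \cite{Truong} are false (Theorem \ref{thm:false}).
\item We simplify the argument even for i.i.d. sources. It has no vanishing perturbation, no differential equation for the path, no Jacobian and no PDE theory. One computation gives both bounds, directly for non-Gaussian matrices.
\end{itemize}
We use the interpolation path of \cite{BDMK}, and minimize over its trial parameter at every time. At a minimizer the trial parameter equals the current MMSE, and the mutual information cannot bend sharply. An elementary inequality (Lemma \ref{lem:gauss}) turns the second property into concentration. The minimum is therefore asymptotically constant in time, and its two endpoint values are the two sides of the formula.

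The idea that concentration holds where a free energy touches a smooth function is Mourrat's \cite{M1,M2}; see also \cite{CI}. What we add is its direct use through the minimized interpolation, Lemma \ref{lem:gauss}, and a self-averaging argument that needs only ergodicity.

The claims of \cite{Truong} also allow a postulated prior and noise level that differ from the true ones. The matched case suffices to refute them. Our positive results concern only that case, and we do not treat the joint moments of \cite[Claim 2]{Truong}.

\subsection{Paper Organization}
Section \ref{sec:set} describes the model, Section \ref{sec:res} states the results, and Section \ref{sec:ex} revisits the examples of \cite{Truong}. Section \ref{sec:pf} contains the main argument. Appendix \ref{app:sa} proves self-averaging. Appendix \ref{app:ext} passes to general alphabets and initial laws.

\subsection{Notation}
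Logarithms are natural, $\KL$ is relative entropy, and $\varphi$ is the standard Gaussian density. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. We measure fluctuations by the seminorm
\[
\dev(\zeta):=\E|\zeta-\E\zeta| .
\]
The letter $c$ denotes constants that do not depend on $n$ or on the interpolation parameters.

\section{Problem Setting}\label{sec:set}
As in \cite{Truong}, let
\begin{equation}
Y=\Phi X+W=AV+W,\qquad \Phi=AS^{1/2},\qquad V=S^{1/2}X,
\end{equation}
where $A,S,X,W$ are independent and satisfy the following.
\begin{enumerate}
\item $n/m\to\beta\in(0,\infty)$.
\item The entries of $\sqrt m A\in\mathbb R^{m\times n}$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite moments of all orders.
\item $S$ is diagonal, with i.i.d. positive entries $S_i$ of finite mean.
\item $W$ is a standard Gaussian vector.
\item $X=(X_1,\dots,X_n)$ comes from a real-valued source of one of two kinds.
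\begin{itemize}
\item \emph{Markov or hidden Markov prior.} A positive Harris recurrent chain $(\Ups_i)$ on a Polish space has kernel $\pi$, invariant law $\lambda$, any period and any initial law. Given the chain, the $X_i$ are independent with laws $P_{X|\Ups}(\cdot|\Ups_i)$. The Markov prior is the case $X_i=\Ups_i$. We assume that $(X_i^2)$ is uniformly integrable and that the stationary version has a finite second moment.
\item \emph{Ergodic prior.} $(X_i)$ is stationary and ergodic, with $\E X_1^2<\infty$.
\end{itemize}
\end{enumerate}
The recurrence and moment conditions are automatic for irreducible chains and finite alphabets. They also hold in every example of \cite{Truong}.

\subsection{Posterior Mean Estimation and Free Energy}
The posterior mean is $[X]=\E[X|Y,\Phi]$, and the free energy is $\calF_n=-\frac1n\log p(Y|\Phi)$. Conditioning on $\Phi$ or on $(A,S)$ gives the same quantities. We have
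\begin{equation}\label{eq:FI}
\E\calF_n=\frac1nI(X;Y|\Phi)+\frac m{2n}\log(2\pi e).
\end{equation}

\subsection{Standard Facts}
Besides basic information theory, Birkhoff's theorem and the convergence theorem for Harris chains, we use four facts.
\begin{itemize}
\item (F1) \emph{I-MMSE} \cite{GSV}. If $\E\|T\|^2<\infty$ and $Z$ is standard Gaussian and independent of $(T,\calO)$, then $I(T;\sqrt tT+Z|\calO)$ is concave in $t$, with derivative $\frac12\E\|T-\E[T|\sqrt tT+Z,\calO]\|^2$.
\item (F2) \emph{Efron--Stein} \cite[Theorem 3.1]{BLM}. If $\psi$ is a function of independent variables and $\psi_k$ does not depend on the $k$th, then $\Var\psi\le\sum_k\E(\psi-\psi_k)^2$.
\item (F3) $\E\|A\|^2\le c$. By \cite{Seginer}, $\E\|A\|^2$ is at most a constant times the expected largest squared length of a row or column. These $m+n$ squared lengths have bounded means and variances $O(1/n)$.
\item (F4) If $L=\log(p/q)(\zeta)$ with $\zeta\sim p$, then $\E L^-\le\E e^{-L}\le1$. Hence $\E|L|\le\E L+2$ and $\dev(L)\le2\E L+2$.
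\end{itemize}

\section{Main Results}\label{sec:res}
\subsection{Results for Markov, Hidden Markov and Ergodic Priors}
Send the stationary version of the source through the channel $U_i=\sqrt{\eta S_i}X_i+Z_i$, with independent standard Gaussian $Z_i$. Define
\[
I_n(\eta)=I(X;U_1,\dots,U_n|S),\qquad \calI(\eta)=\lim_{n\to\infty}\frac{I_n(\eta)}n .
\]
The limit exists because $I_n$ is subadditive in $n$. By (F1), the functions $I_n/n$ are increasing and uniformly Lipschitz, so the convergence is locally uniform. Put
\begin{equation}\label{eq:C}
\calC=\min_{\eta>0}\Big\{\calI(\eta)+\frac{\eta-1-\log\eta}{2\beta}\Big\}.
\end{equation}
The minimum is attained in $(0,1]$.

\begin{theorem}\label{thm:main}
For every source in Section \ref{sec:set},
\[
\frac1nI(X;Y|\Phi)\to\calC,\qquad\text{and}\qquad
\calF_n\to\calF:=\calC+\frac{\log(2\pi e)}{2\beta}\quad\text{in }L^1 .
\]
\end{theorem}

For i.i.d. sources $\calI=I_1$, and this is the formula of \cite{Tanaka,GV}.

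\begin{theorem}\label{thm:mmse}
Suppose that the source is stationary and ergodic, that $X_1$ and $S_1$ take finitely many values, and that \eqref{eq:C} has a unique minimizer $\eta_*$. Then
\[
\frac1n\E\|S^{1/2}(X-[X])\|^2\to\frac{1-\eta_*}{\beta\eta_*}.
\]
\end{theorem}

\subsection{The Single-Symbol Channel with State Information}
For a two-sided stationary Markov or hidden Markov source, let
\[
\calI_0(\eta)=I(X_1;U_1|\Ups_0,S_1).
\]
Let $\calC_0$ be \eqref{eq:C} with $\calI_0$ in place of $\calI$.

Claims 1 and 3 of \cite{Truong} assert that the limiting free energy is the least value $\calG$ of a certain potential over the solutions $(\eta,\xi)$ of two fixed-point equations. In the matched case, on the diagonal $\xi=\eta$, that potential is
\[
\calI_0(\eta)+\frac{\eta-1-\log\eta}{2\beta}+\frac{\log(2\pi e)}{2\beta},
\]
and by (F1) both equations say that its derivative vanishes. Therefore
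\begin{equation}\label{eq:G}
\calG\le\calC_0+\frac{\log(2\pi e)}{2\beta},
\end{equation}
with equality if one takes $\xi=\eta$, as the examples of \cite{Truong} do.\footnote{To pass to mutual information, \cite{Truong} subtracts $1/(2\beta)$, whereas \eqref{eq:FI} requires $\log(2\pi e)/(2\beta)$. Our refutation concerns the free energy itself and does not rely on this constant.}

\begin{theorem}\label{thm:false}
We always have $\calC_0\le\calC$. If the conditional law of $X_1$ given $\Ups_0$ is not almost surely a function of $\Ups_{-1}$, then $\calC_0<\calC$, and hence $\calG<\calF$. For an aperiodic Markov prior, $\calC_0=\calC$ if and only if the stationary chain is i.i.d.
\end{theorem}

The side information enters the calculation of \cite{Truong} when the Perron--Frobenius eigenvalue is differentiated in the number of replicas. At that step every replica is given the true previous symbol as its state, although each replica has its own.

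\section{Examples and Comparison with the Replica Prediction}\label{sec:ex}
\subsection{Binary-valued Markov Prior}
Let the chain on $\{-1,1\}$ leave its two states with probabilities $\alpha,\delta\in(0,1)$. Theorem \ref{thm:false} gives $\calG<\calF$ whenever $\alpha+\delta\ne1$.

\subsection{Gauss--Markov Prior}\label{sec:gm}
This counterexample uses none of our theorems. Take $m=n$, $S=I$ and Gaussian $A$. Let $X_i=\nu X_{i-1}+\sigma_0\zeta_i$ be stationary, with i.i.d. standard Gaussian $\zeta_i$, $\nu^2=1/2$ and $\sigma_0^2=1/20$. Its covariance is $\Sigma_{ij}=\nu^{|i-j|}/10$, so $\tr\Sigma=n/10$ and $\tr\Sigma^2\le3n/100$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
\begin{align*}
I(X;Y|\Phi)&=\tfrac12\E\log\det(I+A\Sigma A^T)\\
&\ge\tfrac12\tr\Sigma-\tfrac14\Big[\big(1+\tfrac1n\big)\tr\Sigma^2+\tfrac1n(\tr\Sigma)^2\Big]
\ge0.04\,n-0.01 .
\end{align*}
On the other hand, $\calC_0\le\calI_0(1)=\frac12\log(1.05)<0.025$. By \eqref{eq:FI} and \eqref{eq:G},
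\[
\liminf_n\E\calF_n>\calG+0.015 .
\]

\subsection{Hidden Markov Prior}
In the sparse example of \cite{Truong}, $\Ups_i\in\{0,1\}$ and $X_i=\Ups_i\zeta_i$. The probability that $\Ups_1=1$ given $\Ups_0$ is $\kappa\gamma+(1-\gamma)\Ups_0$. For $\kappa,\gamma\in(0,1)$, all transitions are possible and the two states give different laws to $X_1$. Theorem \ref{thm:false} again gives $\calG<\calF$.

\section{Proofs of Main Results}\label{sec:pf}
Until the proof of Theorem \ref{thm:false}, the source is stationary and ergodic, and $X_1,S_1$ take finitely many values. Appendix \ref{app:ext} removes these restrictions from Theorem \ref{thm:main}. Write $P$ for the law of $X$.

For $s,t\in[0,2]$ and an independent standard Gaussian $Z\in\mathbb R^n$, let
\[
B=\begin{pmatrix}\sqrt sA\\ \sqrt tI\end{pmatrix},\qquad
N=\begin{pmatrix}W\\Z\end{pmatrix},\qquad
\calO_{s,t}=(A,S,BV+N).
\]
The posterior is
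\begin{equation}\label{eq:post}
P(x|\calO_{s,t})\propto P(x)e^{-\|r(x)\|^2/2},\qquad r(x)=N-BS^{1/2}(x-X).
\end{equation}
Let $\langle\cdot\rangle$ be the posterior average, and let $\langle\cdot\rangle_k$ be the average with the factor $e^{-r_k^2/2}$ deleted from the weights. Given $(X,S)$, the rows of $(B,N)$ are independent, the weights of $\langle\cdot\rangle_k$ do not involve row $k$, and $r_k(x)$ has a bounded fourth moment for each $x$. Hence
\begin{equation}\label{eq:four}
\E\langle r_k^4\rangle_k\le c .
\end{equation}

Define the information density and its normalized mean by
\[
\imath_{s,t}=\log\frac{P(X|\calO_{s,t})}{P(X)},\qquad f(s,t)=\frac1m\E\,\imath_{s,t}.
\]
Thus $mf(1,0)=I(X;Y|\Phi)$ and $mf(0,\eta)=I_n(\eta)$.

Draw $X'$ from the posterior, and put $V'=S^{1/2}X'$ and $W'=W-\sqrt sA(V'-V)$. Given $\calO_{s,t}$, the pairs $(V,W)$ and $(V',W')$ are i.i.d., so they may be exchanged in any expectation. Let
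\[
D=\frac{\|V-V'\|^2}{2m},\qquad D_A=\frac{\|A(V-V')\|^2}{2m},\qquad R=\frac{W\cdot W'}m .
\]
Fix a constant $\bar v$ with $D\le\bar v$ for all $n$. By (F1),
\begin{equation}\label{eq:immse}
\partial_tf=\tfrac12\E D,\qquad \partial_sf=\tfrac12\E D_A .
\end{equation}
These derivatives are continuous by dominated convergence. They are bounded uniformly in $n$, since $\E D_A\le\E\|AV\|^2/m\le c$.

We need three lemmas. The first is the only one that uses ergodicity, and it is proved in Appendix \ref{app:sa}.

\begin{lemma}\label{lem:sa}
$\sup_{s,t\in[0,2]}\dev(\imath_{s,t})=o(n)$.
\end{lemma}

The second concerns one extra Gaussian observation of an arbitrary signal. If the information it brings is concentrated and close to its first-order value, then the distance between two posterior samples is concentrated. Identity \eqref{eq:pt} is a one-step analogue of the pointwise I-MMSE relations of \cite{VW}.

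\begin{lemma}\label{lem:gauss}
Let $T,T'$ be square-integrable random vectors that are i.i.d. given $\calO$. Let $U=T+Z'$, with independent standard Gaussian noise $Z'$. Put
\[
M=\tfrac12\E\|T-T'\|^2,\qquad J=\log\frac{\varphi(U-T)}{p(U|\calO)},\qquad \Lambda=\tfrac12M-\E J .
\]
Then $\Lambda\ge0$ and
\[
\dev\big(\tfrac12\|T-T'\|^2\big)\le2\dev(J)+5(1+\sqrt\Lambda)\sqrt{1+M}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar T$ and $\Gamma$ be the mean and covariance of $T$ given $\calO$. Put $e=T-\bar T$ and $e'=T'-\bar T$, so that $M=\E\|e\|^2=\E\tr\Gamma$. With $L=\log[p(U|\calO)/\varphi(U-\bar T)]$, we have
\begin{equation}\label{eq:pt}
J+L=\tfrac12\|e\|^2+Z'\cdot e .
\end{equation}
Thus $\Lambda=\E L\ge0$, and (F4) gives
\[
\dev\big(\tfrac12\|e\|^2\big)\le\dev(J)+2\Lambda+2+\sqrt M .
\]
Gaussian laws maximize entropy, so $\E J=I(T;U|\calO)\le\frac12\E\log\det(I+\Gamma)$. Since $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$, it follows that $\Lambda\ge\frac14\E[\tr\Gamma^2/(1+\tr\Gamma)]$. By Cauchy--Schwarz,
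\[
\dev(e\cdot e')=\E|e\cdot e'|\le\E\sqrt{\tr\Gamma^2}\le2\sqrt{\Lambda(1+M)} .
\]
Now write $\frac12\|T-T'\|^2=\frac12\|e\|^2+\frac12\|e'\|^2-e\cdot e'$ and add the bounds. To simplify the sum, use $4+2\sqrt M\le5\sqrt{1+M}$ and $4\Lambda\le3\sqrt{\Lambda M}$, which holds because $\Lambda\le M/2$.
\end{IEEEproof}

The third is a form of the relation between the two MMSEs in \cite{BDMK}. Non-Gaussian entries are handled by the usual approximate integration by parts, as in \cite{CH}.

\begin{lemma}\label{lem:ibp}
Uniformly in $s\in(0,2]$ and $t\in[0,2]$,
\[
(1+s\E D)\,\E D_A=\E D+\Cov(R,D)+O(n^{-1/2}).
\]
\end{lemma}
\begin{IEEEproof}
Let $u=S^{1/2}(x-X)$. For $k\le m$ and $i\le n$, regard $\langle u_i\rangle$ as a function $h(a)$ of $a=A_{ki}$, with $X,S,N$ and the other entries fixed. Differentiating \eqref{eq:post} gives
\[
h'=\sqrt s\,\langle r_ku_i(u_i-\langle u_i\rangle)\rangle,\qquad |h''|\le cs(1+\langle r_k^2\rangle).
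\]
Reweighting by the decreasing function $e^{-r_k^2/2}$ of $r_k^2$ can only lower the mean of $r_k^2$. So $\langle r_k^2\rangle\le\langle r_k^2\rangle_k\le2b+ca^2$, where $b$ is the value of $\langle r_k^2\rangle_k$ at $a=0$. The variable $b$ is independent of $A_{ki}$, and $\E b^2\le c$ as in \eqref{eq:four}. Taylor expansion of $h$ and $h'$ at $0$ now gives
\[
\Big|\E[W_k\,a\,h(a)]-\frac1m\E[W_kh'(a)]\Big|
\le cs\,\E\Big[|W_k|\Big(|a|^3+\frac{|a|}m\Big)(1+b+a^2)\Big]\le\frac{cs}{m^{3/2}} .
\]
Sum over $k$ and $i$. With $\bar V=\E[V|\calO_{s,t}]$, the result is
\[
\E[W\cdot A(V'-V)]=\sqrt s\,\E[R\,(V'-V)\cdot(V'-\bar V)]+O(s\sqrt n).
\]
Average each side with its image under the exchange of $(V,W)$ and $(V',W')$. The left side becomes $\sqrt s\,m\E D_A$, and the main term on the right becomes $\sqrt s\,m\E[RD]$. Hence $\E D_A=\E[RD]+O(n^{-1/2})$. Finally,
\begin{equation}\label{eq:R}
R=\frac{\|W\|^2+\|W'\|^2}{2m}-sD_A ,
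\end{equation}
so $\E[RD]=(1-s\E D_A)\E D+\Cov(R,D)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:main} for stationary sources and finite alphabets]
For $s\in[0,1]$ and $v\ge-\frac12$, define
\begin{gather*}
\tau=\tau(s,v)=\frac{1-s}{(1+v)(1+sv)}\in[0,2],\\
\Psi(s,v)=f(s,\tau)+\frac12\log\frac{1+v}{1+sv}-\frac{v\tau}2,\qquad
g_n(s)=\min_{v\ge-1/2}\Psi(s,v).
\end{gather*}
At $s=1$ we have $g_n(1)=I(X;Y|\Phi)/m$. At $s=0$, the substitution $\eta=1/(1+v)$ gives
\[
g_n(0)=\min_{0<\eta\le2}\Big\{\frac{I_n(\eta)}m+\frac{\eta-1-\log\eta}2\Big\}\to\beta\calC .
\]
We show that $g_n(1)-g_n(0)\to0$.

\emph{1) The derivative of the minimum.} Note that $\partial_v\log\frac{1+v}{1+sv}=\tau$. By \eqref{eq:immse}, with expectations taken at $(s,\tau)$,
\begin{equation}\label{eq:dPsi}
2\partial_v\Psi=(\E D-v)\partial_v\tau,\qquad
2\partial_s\Psi=\E D_A-\frac v{1+sv}+(\E D-v)\partial_s\tau .
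\end{equation}
For $s<1$ we have $\partial_v\tau<0$, so $\Psi$ decreases in $v$ for $v<0$ and increases for $v>\bar v$. A minimizer therefore exists, lies in $[0,\bar v]$, and satisfies $v=\E D$.

For $v\in[0,\bar v]$ we have $|\partial_s\Psi|\le c$, so $g_n$ is $c$-Lipschitz. Suppose that $g_n$ is differentiable at $s\in(0,1)$, and let $v$ be a minimizer there. The function $\Psi(\cdot,v)-g_n$ is nonnegative and vanishes at $s$, so $g_n'(s)=\partial_s\Psi(s,v)$. By \eqref{eq:dPsi} and Lemma \ref{lem:ibp},
\begin{equation}\label{eq:gprime}
|g_n'(s)|\le|\Cov(R,D)|+cn^{-1/2}\le\sqrt{3\bar v\dev(D)}+cn^{-1/2}.
\end{equation}
Here we used $\E R^2\le\E\|W\|^4/m^2\le3$ and $\Var D\le\bar v\dev(D)$.

\emph{2) Concentration at a minimizer.} Fix $s\in(0,1)$ and $\epsilon\in(0,\frac12)$. Let $v=v_n$ be a minimizer, and put $t=\tau(s,v)$ and $t+\delta=\tau(s,v-\epsilon)$. Then $\delta\ge\epsilon(1-s)/(1+\bar v)^3$, a bound independent of $n$. Minimality gives
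\[
0\le\Psi(s,v-\epsilon)-\Psi(s,v)=f(s,t+\delta)-f(s,t)-\frac12\int_{v-\epsilon}^vw\,|\partial_w\tau(s,w)|\,dw .
\]
Therefore
\begin{equation}\label{eq:gain}
f(s,t+\delta)-f(s,t)\ge\tfrac12(v-\epsilon)\delta .
\end{equation}
Apply Lemma \ref{lem:gauss} with $T=\sqrt\delta V$ and $\calO=\calO_{s,t}$, so that $M=m\delta v$. By Bayes' rule, $\imath_{s,t}+J=\log[P(X|\calO,U)/P(X)]$. This has the law of $\imath_{s,t+\delta}$, because Gaussian observations of $V$ at signal-to-noise ratios $t$ and $\delta$ have a sufficient statistic that is one observation at $t+\delta$. So $\dev(J)=o(n)$ by Lemma \ref{lem:sa}, and $\Lambda\le m\delta\epsilon/2$ by \eqref{eq:gain}. The lemma yields
\[
m\delta\dev(D)\le o(n)+5\big(1+\sqrt{m\delta\epsilon}\big)\sqrt{1+m\delta\bar v}.
\]
Hence $\limsup_n\dev(D)\le5\sqrt{\epsilon\bar v}$. The left side does not depend on $\epsilon$, so $\dev(D)\to0$.

\emph{3) Conclusion.} By \eqref{eq:gprime}, $g_n'(s)\to0$ for almost every $s$. Bounded convergence gives $g_n(1)-g_n(0)\to0$, and so $\frac1nI(X;Y|\Phi)\to\calC$. Since $n\calF_n=\imath_{1,0}+\frac12\|W\|^2+\frac m2\log2\pi$, Lemma \ref{lem:sa} gives $\calF_n\to\calF$ in $L^1$.
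\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:mmse}]
Theorem \ref{thm:main}, applied with scale factors $sS_i$, gives
\[
f(s,0)\to\phi(s):=\min_{\eta>0}\Big\{\beta\calI(\eta)+\frac12\Big(\frac\eta s-1-\log\frac\eta s\Big)\Big\}.
\]
The minimizer at $s=1$ is unique, so $\phi$ is differentiable there, with $\phi'(1)=(1-\eta_*)/2$. Concavity of $f(\cdot,0)$ then gives $\E D_A\to1-\eta_*$ at $(s,t)=(1,0)$.

Apply Lemma \ref{lem:gauss} with $T=\sqrt\delta AV$ and $\calO=\calO_{1,0}$, for fixed $\delta\in(0,1)$. Now $\imath_{1,0}+J$ has the law of $\imath_{1+\delta,0}$. So $\dev(J)=o(n)$, $M\le cm\delta$, and $\Lambda/m\to\phi(1)+\delta\phi'(1)-\phi(1+\delta)=o(\delta)$. Letting $n\to\infty$ and then $\delta\to0$ gives $\dev(D_A)\to0$.

By \eqref{eq:R}, $|\Cov(R,D)|\le\bar v\dev(R)\to0$. Lemma \ref{lem:ibp} now gives $\E D\to(1-\eta_*)/\eta_*$. Finally, $m\E D=\E\|S^{1/2}(X-[X])\|^2$.
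\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:false}]
With $h$ denoting differential entropy,
\[
I_n(\eta)=\sum_{k=1}^n\big[h(U_k|U_1,\dots,U_{k-1},S)-h(Z_1)\big].
\]
Condition the $k$th term also on $(\Ups_{k-2},U_{k-1},S_{k-1})$. By the Markov property and stationarity,
\[
\calI(\eta)\ge h(U_1|\Xi)-h(Z_1),\qquad \Xi:=(\Ups_{-1},U_0,S_0,S_1).
\]
Also $\calI_0(\eta)=h(U_1|\Ups_0,\Xi)-h(Z_1)$. Hence $\calI(\eta)-\calI_0(\eta)\ge I(\Ups_0;U_1|\Xi)\ge0$, and $\calC_0\le\calC$.

Suppose that $\calC_0=\calC$. Then $I(\Ups_0;U_1|\Xi)=0$ at a minimizer $\eta>0$ of \eqref{eq:C}. Gaussian likelihoods are positive, so the law of $\Ups_0$ given $\Xi$ is equivalent to $\pi(\Ups_{-1},\cdot)$. Thus the law of $U_1$ given $\Ups_0=\upsilon$ and $S_1$ is the same for $\pi(\Ups_{-1},\cdot)$-almost every $\upsilon$. Gaussian convolution is injective and $S_1>0$, so the same holds for the law of $X_1$ given $\Ups_0=\upsilon$. That law is therefore a function of $\Ups_{-1}$. With \eqref{eq:G}, this proves the second assertion.

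For a Markov prior, this conclusion reads $\pi(X_0,\cdot)=\pi^2(X_{-1},\cdot)$ almost surely. Applying $\pi$ and shifting time repeatedly gives $\pi(X_0,\cdot)=\pi^{k+1}(X_{-k},\cdot)$. If the chain is aperiodic, then
\[
\E\|\pi(X_0,\cdot)-\lambda\|_{\rm TV}=\E\|\pi^{k+1}(X_0,\cdot)-\lambda\|_{\rm TV}\to0,
\]
so the stationary chain is i.i.d. Conversely, $\calI=\calI_0$ for an i.i.d. chain.
\end{IEEEproof}

\appendices
\section{Self-Averaging for Ergodic Sources}\label{app:sa}
For a probability measure $Q$ and a vector-valued function $r$, put
\[
\varrho(Q,r)=\Big(-2\log\int e^{-\|r\|^2/2}\,dQ\Big)^{1/2}.
\]
The Gibbs variational principle states that $\varrho^2=\min_\mu\{\int\|r\|^2d\mu+2\KL(\mu\|Q)\}$, with minimizer $\mu_r\propto e^{-\|r\|^2/2}Q$. Use $\mu_r$ as a trial measure for another function $\tilde r$. Minkowski's inequality gives
\begin{equation}\label{eq:lip}
\varrho(Q,\tilde r)\le\varrho(Q,r)+\Big(\int\|r-\tilde r\|^2d\mu_r\Big)^{1/2}.
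\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sa}]
With $r$ as in \eqref{eq:post}, let $\psi_Q=\varrho(Q,r)^2/2$, and let $G_Q(X,S)$ be its average over $(A,N)$. Since $\imath_{s,t}=\psi_P-\|N\|^2/2$, it suffices to bound $\dev(\psi_P)$. All bounds below are uniform in $s,t$.

\emph{1) The matrix and the noise.} Let $\psi_k$ be $\psi_P$ with row $k$ deleted. By Jensen's inequality,
\[
0\le\psi_P-\psi_k=-\log\langle e^{-r_k^2/2}\rangle_k\le\tfrac12\langle r_k^2\rangle_k .
\]
So (F2), applied given $(X,S)$, and \eqref{eq:four} yield $\E(\psi_P-G_P)^2\le cn$. It remains to show that $\dev(G_P)=o(n)$.

\emph{2) Cutting the prior into pieces.} Let $H_\ell=H(X_1,\dots,X_\ell)$ and $\bar H=\lim H_\ell/\ell=\inf H_\ell/\ell$. Given $\epsilon\in(0,1)$, choose $K\ge1$ with $H_\ell\le\ell(\bar H+\epsilon)+K$ for all $\ell$. Cut $\{1,\dots,n\}$ after each site with probability $\theta=\epsilon/K$, independently of everything else. Let $Q$ be the product of the marginals of $P$ on the pieces. Then
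\[
\E\KL(P\|Q)=\E\sum_{\text{pieces}}H_{\text{length}}-H_n\le\epsilon n+K(1+\theta n)=2\epsilon n+K .
\]
The difference $\psi_Q-\psi_P$ is the log-likelihood ratio of the observations under the priors $P$ and $Q$. By data processing and (F4),
\begin{equation}\label{eq:PQ}
\E|G_Q(X,S)-G_P(X,S)|\le2\epsilon n+K+2 .
\end{equation}

\emph{3) Permuting the pieces.} The function $G_Q$ has two properties. First, it is unchanged when pieces of $(X,S)$ of equal length are permuted. Indeed, such a permutation preserves $Q$ by stationarity, and the columns of $A$ and the coordinates of $Z$ are exchangeable.

Second, changing $(X,S)$ at $j$ sites changes $G_Q$ by at most $c\sqrt{nj}$. Indeed, each $r(x)$ moves by at most $c\|B\|\sqrt j$, and by \eqref{eq:lip} so does $\varrho$. Since $\varrho\le\|N\|+c\|B\|\sqrt n$, the bound follows from (F3).

Let $(\hat X,\hat S)$ be an independent copy of $(X,S)$, cut at the same places. The source, the scale factors and the cuts are jointly ergodic, being the product of an ergodic process and an i.i.d. one. Let $w$ be a word of length $\ell$, with probability $p(w)$ under $(X_i,S_i)_{i\le\ell}$. By Birkhoff's theorem, in either copy, the fraction of sites covered by pieces that spell $w$ tends almost surely to $\ell\theta^2(1-\theta)^{\ell-1}p(w)$. These limits sum to $1$ over all words.

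Match pieces that spell the same word, and match the remaining pieces by length. This permutes $(\hat X,\hat S)$ into a sequence that differs from $(X,S)$ at $o(n)$ sites, almost surely. By the two properties and bounded convergence, $\E|G_Q(X,S)-G_Q(\hat X,\hat S)|=o(n)$. With \eqref{eq:PQ},
\[
\dev(G_P)\le\E|G_P(X,S)-G_P(\hat X,\hat S)|\le4\epsilon n+o(n).
\]
Since $\epsilon$ is arbitrary, the lemma follows.
\end{IEEEproof}

\section{Extension to General Alphabets and Initial Laws}\label{app:ext}
We use a variant of the Wasserstein continuity of entropy \cite{PW}.

\begin{lemma}\label{lem:cont}
Consider two models with the same $A$ and $W$, where $(X,\tilde X)$, $(S,\tilde S)$, $A$ and $W$ are independent. Suppose that $\E\|V\|^2,\E\|\tilde V\|^2\le bn$. Then
\[
\E|\calF_n-\tilde\calF_n|+\sup_{\eta\le1}\frac{|I_n(\eta)-\tilde I_n(\eta)|}n\le c_b\Big(\frac1n\E\|V-\tilde V\|^2\Big)^{1/2},
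\]
where $I_n$ and $\tilde I_n$ are computed from the laws of $(X,S)$ and $(\tilde X,\tilde S)$.
\end{lemma}
\begin{IEEEproof}
Let $Q$ be the law of $(X,\tilde X)$. Put $r(x,\tilde x)=Y-AS^{1/2}x$ and $\tilde r(x,\tilde x)=\tilde Y-A\tilde S^{1/2}\tilde x$. Then $n\calF_n=\frac12\varrho(Q,r)^2+\frac m2\log2\pi$, and likewise for $\tilde\calF_n$.

The measure $\mu_r$ is the law of $(X,\tilde X)$ given $(Y,A,S,\tilde S)$. Hence
\[
\E\int\|r-\tilde r\|^2d\mu_r\le4\E\|A(V-\tilde V)\|^2=4\E\|V-\tilde V\|^2 .
\]
By \eqref{eq:lip} and symmetry, $\E(\varrho(Q,r)-\varrho(Q,\tilde r))^2\le8\E\|V-\tilde V\|^2$. Jensen's inequality gives $\E\varrho^2\le m+2bn$ in both models. Cauchy--Schwarz now bounds the first term. For the second, repeat the argument with $\sqrt\eta I$ in place of $A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main} in general]
By \eqref{eq:FI}, it suffices to prove that $\calF_n\to\calF$ in $L^1$.

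\emph{1) General alphabets.} Let the source be stationary and ergodic. Quantize $X_i$ and $S_i$ symbol by symbol to finitely many values, keeping $\tilde S_i>0$. The quantized source is stationary and ergodic, so Section \ref{sec:pf} applies to it. We can make $\E(V_1-\tilde V_1)^2$ arbitrarily small. By Lemma \ref{lem:cont}, both $\sup_n\E|\calF_n-\tilde\calF_n|$ and $|\calC-\tilde\calC|$ are then arbitrarily small. This proves the theorem for ergodic priors. It covers Markov and hidden Markov priors started from $\lambda$, since these are ergodic.

\emph{2) Initial laws $\lambda'\le d\lambda$, with $d$ constant.} The law of the signal is then at most $d$ times the stationary law. Let $\calF_n'$ and $\calF_n^\lambda$ be the free energies of the two priors, as functions of $(Y,\Phi)$. Then $n(\calF_n^\lambda-\calF'_n)$ is a log-likelihood ratio, bounded above by $\log d$. By (F4),
\[
\E_{\lambda'}|\calF_n'-\calF|\le\frac{\log d+2}n+d\,\E_\lambda|\calF_n^\lambda-\calF|\to0 .
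\]

\emph{3) An arbitrary initial law $p$.} Let $d$ be the period. The convergence theorem for positive Harris chains \cite[Chapters 5 and 13]{MT} gives disjoint cyclic classes $E_j$, $j\in\mathbb Z/d\mathbb Z$, whose union is entered almost surely. For $\upsilon\in E_j$ it gives $\|\pi^k(\upsilon,\cdot)-\lambda_{j+k}\|_{\rm TV}\to0$, where $\lambda_j=d\lambda(\cdot\cap E_j)$ and $\lambda_j\pi=\lambda_{j+1}$. Conditioning on the entrance time and class gives a mixture $\lambda'\le d\lambda$ of the $\lambda_j$ with $\|p\pi^k-\lambda'\pi^k\|_{\rm TV}\to0$.

We can therefore couple the sources started from $p$ and $\lambda'$ so that, with probability $1-o(1)$, they agree from time $\lceil\sqrt n\rceil$ on. Use the same $S$ for both. Uniform integrability gives $\E\|V-\tilde V\|^2=o(n)$. Lemma \ref{lem:cont} and Step 2 complete the proof.
\end{IEEEproof}

\end{document}
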